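# Locally Identified but Uninformative: The Identified Set of Large Non-recursive SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Structural Vector Autoregression (SVAR) that passes the rank condition for local identification has finitely many observationally equivalent parameter points. This paper determines how many there typically are and what they reveal when the number of shocks $n$ is large. We study two Gaussian designs with $n(n-1)/2$ valid non-recursive restrictions: exclusion restrictions on proxies or lags, and general linear restrictions on the impact matrix. In both, the rank condition holds almost surely, yet the restrictions are asymptotically uninformative. Even with the reduced form known, the correlation between a structural shock and any estimate of it tends to zero. The finite identified set of a standardized impulse response becomes dense in the real line, and the posterior has the same limit as under no restrictions. With evenly spread exclusion restrictions there are $\exp\{(1+o(1))n^2/8\}$ equivalent points. Adding $s\ge1$ further exclusion restrictions gives global identification, but the shocks can be recovered only beyond a sharp threshold of $\exp\{(1+o(1))n^2/(4s)\}$ observations.

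## I Introduction

The textbook way to validate a non-recursive SVAR is to count $n(n-1)/2$ restrictions and check a rank condition. Bacchiocchi and Kitagawa (2025, henceforth BK) show that this can leave several isolated, observationally equivalent parameter points. They bound the number of points by $2^{n(n+1)/2}$, compute all of them, and base inference on the resulting finite identified set. In their applications the set has two elements, so the restrictions still carry a good deal of information.

This paper asks whether that outcome is representative. Is a locally identified SVAR point identified apart from a few stray solutions, or is it closer to a model with no identifying restrictions? An upper bound on the number of solutions cannot decide this. One has to know how many real solutions exist at a typical parameter value, and where they lie.

For large non-recursive systems under Gaussian designs, we prove that the second description is the right one. There are four results.

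First, we find the typical number of solutions. For exclusion restrictions we give its logarithm, up to $O(n\log n)$, for every locally identifying allocation of restrictions to shocks. An even allocation gives $\exp\{(1+o(1))n^2/8\}$ solutions.

Second, the shocks cannot be recovered. Given the exact reduced form, the best attainable correlation between an estimated shock and the true one tends to zero. With exclusion restrictions, this happens after moving only a vanishing fraction of the restrictions of a recursive scheme to other shocks.

Third, the impulse responses equidistribute. Their posterior under the restrictions has the same limit as their posterior under none. Their identified set is finite for each $n$ but becomes dense.

Fourth, global identification does not remove the problem. One additional exclusion restriction makes the solution unique, but asymptotically nothing is learned about the shocks until the sample size is about $e^{n^2/4}$. With $s$ additional restrictions the threshold is $e^{n^2/(4s)}$, and the exponent is sharp.

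These results are asymptotic in $n$, and they hold for most parameter values under the priors of Section III. They show that neither the rank condition nor global identification is, by itself, evidence that restrictions are informative.

### I.1 Related literature

Local identification is treated by Rothenberg (1971) and, for SVARs, by Amisano and Giannini (1997). Conditions for global identification appear in Rubio-Ramírez, Waggoner and Zha (2010, henceforth RWZ), Kocięcki (2013) and Bacchiocchi and Kitagawa (2021). Hamilton, Waggoner and Zha (2007) discuss multiple likelihood peaks. The closest work is BK, whose framework we adopt. The degree of the orthogonal group, computed by Brandt et al. (2017), also bounds the number of isolated solutions from above. We know of no earlier result on their typical number or distribution in large SVARs.

Baumeister and Hamilton (2015) and Giacomini and Kitagawa (2021) show that part of the prior is never updated in set-identified SVARs. There the identified set is a continuum. Here it is finite, and the prior is recovered in the limit even though the posterior is singular with respect to the unrestricted one.

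Several tools come from elsewhere. Real solutions of random equations on a sphere are counted by Shub and Smale (1993) and Subag (2023). Comparing a planted model with a null model through a second moment follows Achlioptas and Coja-Oghlan (2008) and Banks et al. (2018). The passage from nearly orthogonal draws to Gaussian projections is due to Diaconis and Freedman (1984). All-or-nothing transitions are known in sparse tensor estimation (Niles-Weed and Zadik, 2020) and phase retrieval (Maillard et al., 2020). Cai, Liang and Rakhlin (2016) recover an orthogonal matrix from a sufficiently large multiple of $n^2$ Gaussian measurements, whereas we work at the order condition. The main new ingredients are two inequalities on the orthogonal group, Lemmas 4 and 5.

Section II sets out the framework and Section III the designs. Section IV describes the identified set. Section V treats inference and over-identification, and Section VI concludes. Appendix A contains the lemmas and Appendix B proves the propositions.

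## II Econometric framework

Consider the SVAR
$$A_0y_t=a+\sum_{l=1}^pA_ly_{t-l}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I_n).$$
Its reduced form has coefficients $B$, errors $u_t$ and error covariance $\Sigma=\Sigma_{tr}\Sigma_{tr}'$. Write $A_0^{-1}=\Sigma_{tr}Q$ with $Q=(q_1,\dots,q_n)$ in the orthogonal group $\mathcal O(n)$. Shock $j$ is $q_j'\Sigma_{tr}^{-1}u_t$. The responses to it at horizon $h$ are $C_h(B)\Sigma_{tr}q_j$, where $C_h(B)$ is the reduced-form moving-average coefficient.

Let $X=(x_1,\dots,x_n)$ be one of $Q$, $A_0^{-1}$ and $A_0'$. Rotating the shocks multiplies $X$ on the right by an orthogonal matrix. We impose $f$ restrictions of the kind used in RWZ and BK:
$$r_a'x_{j(a)}=0,\qquad a=1,\dots,f. \tag{1}$$
Restriction $a$ concerns shock $j(a)$. The matrix $R$ with rows $r_a'$ is known or is a reduced-form parameter.

An infinite sample reveals $\mathcal D=(XX',R,\omega)$, where $\omega$ is the rest of the reduced form. The identified set is
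$$\mathcal X=\{XU:\ U\in\mathcal O(n),\ XU\text{ satisfies (1)}\}.$$
It is closed under sign changes of columns, so the number of sign-normalized points is $N=|\mathcal X|/2^n$.

Put $d=n(n-1)/2$. The *rank condition* (BK, Proposition 2) requires $H\mapsto(r_a'XHe_{j(a)})_a$ to be injective on skew-symmetric matrices. We take $f=d$ until Section V.2.

Let $f_j$ be the number of restrictions on shock $j$, and call $\mathbf f=(f_1,\dots,f_n)$ the *profile*.

**Definition 1 (Degree of non-recursiveness).** For a real vector $\mathbf f$ with sum $d$, let
$$\delta(\mathbf f)=\min_{\emptyset\ne S\subsetneq\{1,\dots,n\}}\ \frac{\sum_{j\in S}f_j-\binom{|S|}{2}}{|S|(n-|S|)/2}.$$
A profile is *balanced* if every $f_j=(n-1)/2$. A sequence of profiles is *nearly balanced* if $\max_j|f_j-n/2|=o(n)$.

The recursive profile $f_j=n-j$ has $\delta=0$. In general
$$1-\tfrac4n\max_j\big|f_j-\tfrac{n-1}2\big|\le\delta\le1,$$
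and $\delta=1$ only for the balanced profile. Mixing the recursive and balanced profiles and rounding shows that a given $\delta$ can be reached, up to $4/n$, by reassigning $O(\delta n^2+n)$ restrictions of a recursive scheme.

## III Large non-recursive SVARs: two designs

To speak of a typical identified set we need a distribution for the truth. In both designs, $\omega$ is independent of $(X,R)$ and otherwise arbitrary. Given $X$, the vectors $r_a$ are independent, and $r_a$ is standard normal on the hyperplane orthogonal to $x_{j(a)}$. All restrictions are therefore true.

### III.1 Exclusion restrictions

**Design A.** $X=Q$ is uniform on $\mathcal O(n)$, and the profile is arbitrary.

The leading example is a proxy-SVAR with
$$m_t=\Lambda\varepsilon_t+\nu_t,\qquad \nu_t\sim N(0,I_f), \tag{2}$$
where $\nu_t$ is independent noise. Proxy $a$ is uncorrelated with shock $j(a)$, so $\Lambda_{a,j(a)}=0$. The other entries of $\Lambda$ are independent standard normals. Here $R=\Lambda Q'$ and $\omega=(B,\Sigma)$. For $n=3$ and $\mathbf f=(1,1,1)$, these are the restrictions in Section III.5 of BK.

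The same design describes an SVAR in which $d$ different lagged regressors are each excluded from one equation. The free lag coefficients are standard normal, and $A_0$ has an independent, rotation-invariant prior.

### III.2 Linear restrictions on the contemporaneous matrix

**Design B.** $X$ is $A_0^{-1}$ or $A_0'$ and has independent standard normal entries. The number $n$ is odd and the profile is balanced.

Equivalently, each shock receives an independent, uniformly chosen subspace of codimension $(n-1)/2$. The vector $x_j$ then has uniform direction in that subspace and $\chi_n$-distributed length. Results for Design B thus apply to most balanced systems of linear restrictions on the impact matrix or on $A_0$. Here $\omega=B$.

## IV The identified set

### IV.1 Local identification and the number of equivalent points

**Proposition 1 (Local identification).** *In either design, if $\delta\ge0$, then almost surely the rank condition holds at every point of $\mathcal X$ and $N<\infty$. If $\delta<0$, the rank condition fails at every parameter value.*

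*Proof.* See Appendix B.

To count the solutions, define
$$\mathcal H(\mathbf f)=\inf_{y_1,\dots,y_n>0}\Big\{\sum_{i<j}\log(y_i+y_j)-\sum_jf_j\log y_j\Big\}.$$
This is the logarithm of a capacity in the sense of Gurvits (2008). The minimization is convex in $\log y$.

**Proposition 2 (Typical number of equivalent points).** *There are absolute constants $C,c>0$ such that the following hold.*

*(i) In Design A with $\delta\ge0$, with probability at least $1-C/n$,*
$$\Big|\log N-\frac12\mathcal H(\mathbf f)-\frac12\sum_{j=1}^n\log\frac{f_j!}{(n-j)!}\Big|\le Cn\log n.$$
*For nearly balanced profiles, $n^{-2}\log N\to1/8$ in probability.*

*(ii) In Design B, $N\ge e^{cn^2}$ with probability tending to one.*

*Proof.* See Appendix B.

The quadratic order of the exponent in BK's worst-case bound is thus also the typical order. In particular, listing the identified set takes time exponential in $n^2$ at most parameter values.

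### IV.2 The structural shocks

A large identified set could still be concentrated near the truth. Let $\pi$ be the posterior of $X$ given $\mathcal D$, and let $\tilde X$ be a draw from it, conditionally independent of $X$. The matrix $V=X^{-1}\tilde X$ is orthogonal, and $V_{jj}$ is the correlation between the true shock $j$ and the drawn one. Set
$$\bar v_n=\frac1n\sum_jEV_{jj}^2,\qquad \mathcal R_n=\sup\frac1n\sum_jE(\hat q_j'q_j)^2.$$
The supremum is over unit vectors $\hat q_j$ that depend on $\mathcal D$. Thus $\mathcal R_n$ is the best average squared correlation between estimated and true shocks. It equals one under global identification, and a random guess achieves $1/n$.

**Proposition 3 (The shocks cannot be recovered).** *We have $\bar v_n\le\mathcal R_n\le\bar v_n^{1/2}$. Moreover:*

*(i) in Design A with $\delta>0$, $\ \bar v_n\le C\log n/(\delta n)$ for an absolute constant $C$;*

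*(ii) in Design B, $\bar v_n\to0$.*

*Proof.* See Appendix B.

In Design A the recursive profile gives $\mathcal R_n=1$. By part (i), reassigning slightly more than order $n\log n$ of its $d$ restrictions can send $\mathcal R_n$ to zero. An average over parameter values bounds the worst case, so the proposition is also a minimax impossibility result.

### IV.3 The impulse responses

Fix $k$, and let $F$ be an $n\times k$ matrix of rank $k$ that depends only on $\omega$. In the proxy-SVAR (2), and in Design B with $X=A_0^{-1}$, any $k$ linearly independent responses to shock $j$, for any variables and horizons, have the form $F'x_j$. We standardize them by their second moments across the $n$ shocks, which are reduced-form quantities:
$$\zeta_j(X)=(F'XX'F/n)^{-1/2}F'x_j .$$

With no restrictions and a uniform prior on $Q$, the posterior of $\zeta_j$ is the law of $k$ coordinates of a uniform unit vector, multiplied by $\sqrt n$. It converges to $N(0,I_k)$. Our main result is that the restrictions do not change this limit.

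**Proposition 4 (The restrictions are asymptotically uninformative).** *Consider Design A with $\delta n/\log n\to\infty$, or Design B. Let $j$ be drawn uniformly from $\{1,\dots,n\}$. If the profile is balanced, $j$ may instead be any given index.*

*(i) The distribution of $\zeta_j$ under $\pi$ converges weakly, in probability, to $N(0,I_k)$.*

*(ii) In Design A the same holds when $\pi$ is replaced by equal weights on $\mathcal X$.*

*(iii) For every non-empty open $G\subset\mathbb R^k$, the identified set $\zeta_j(\mathcal X)$ meets $G$ with probability tending to one.*

*Proof.* See Appendix B.

Part (ii) covers the weights used in BK's Bayesian procedure. Part (iii) involves no weights: any fixed pattern of $k$ standardized responses is approximated by a parameter point that fits the reduced form and all the restrictions exactly.

The convergence is joint, so a sign normalization or a fixed number of sign restrictions on these responses only truncates the limit. If their unrestricted probability stays away from zero, the posterior is asymptotically the one that Uhlig's (2005) procedure obtains from the sign restrictions alone.

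## V Inference

### V.1 Interval estimates

**Corollary 1.** *In the setting of Proposition 4 with $k=1$, let $I$ be an interval computed from the data, with $P(\zeta_j(X)\in I)\ge\alpha$ for a fixed $\alpha\in(0,1)$. Then*
$$\liminf_n E|I|\ge2\Phi^{-1}\big((1+\alpha)/2\big),$$
*where $|I|$ is its length and $\Phi$ is the standard normal distribution function.*

*Proof.* Weak convergence to a normal law is uniform over intervals. Hence $\alpha\le E[2\Phi(|I|/2)-1]+o(1)$. Since $\Phi$ is concave on $[0,\infty)$, Jensen's inequality gives the claim. ∎

This length is asymptotically attained by a fixed interval that ignores the restrictions. An interval required to contain the whole identified set has diverging standardized length, by Proposition 4(iii).

### V.2 Over-identifying restrictions

A natural remedy is to add restrictions until only one solution is left. Consider (2) with $f=d+s$ proxies. The econometrician observes $T$ periods and knows $(B,\Sigma)$. Define $\mathcal R_{n,T}$ like $\mathcal R_n$, with $\hat q_j$ depending on this information.

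**Proposition 5 (Sample size needed under global identification).** *In the proxy version of Design A, let the profile be nearly balanced and let $1\le s=o(n^2/\log n)$. For large $n$, $N=1$ almost surely. Nevertheless,*
$$\mathcal R_{n,T}\to\begin{cases}0&\text{if }\ \limsup\ 4s\log T/n^2<1,\\[2pt] 1&\text{if }\ \liminf\ 4s\log T/n^2>1.\end{cases}$$

*Proof.* See Appendix B.

The threshold has a simple interpretation. An extra restriction can be checked to accuracy $T^{-1/2}$, so a false solution passes all $s$ checks with probability about $T^{-s/2}$. There are about $e^{n^2/8}$ false solutions to eliminate. Even with one extra restriction on every shock, about $e^{n/4}$ observations are needed.

## VI Conclusion

In the large non-recursive SVARs studied here, local identification makes the identified set finite without making it informative. The shocks cannot be recovered, and the impulse responses are distributed as if there were no restrictions. Mild over-identification restores uniqueness in the population, but exploiting it takes a sample that grows faster than any power of $n$.

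Two cases remain open. One is a dense pattern of zeros in $A_0$, where the same variable is excluded from many equations and the restrictions are dependent. The other is a profile with $\delta=O(\log n/n)$, for which we have the count of Proposition 2 but no equidistribution result.

## References

Achlioptas, D. and A. Coja-Oghlan (2008): "Algorithmic barriers from phase transitions," *Proceedings of FOCS*.

Amisano, G. and C. Giannini (1997): *Topics in Structural VAR Econometrics*, 2nd ed., Springer.

Bacchiocchi, E. and T. Kitagawa (2021): "A note on global identification in structural vector autoregressions," arXiv:2102.04048.

Bacchiocchi, E. and T. Kitagawa (2025): "Locally- but not globally-identified SVARs," arXiv:2504.01441.

Banks, J., C. Moore, R. Vershynin, N. Verzelen and J. Xu (2018): "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Transactions on Information Theory*, 64.

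Baumeister, C. and J. Hamilton (2015): "Sign restrictions, structural vector autoregressions, and useful prior information," *Econometrica*, 83.

Brandt, M., J. Bruce, T. Brysiewicz, R. Krone and E. Robeva (2017): "The degree of SO(n,ℂ)," in *Combinatorial Algebraic Geometry*, Springer.

Cai, T., T. Liang and A. Rakhlin (2016): "Geometric inference for general high-dimensional linear inverse problems," *Annals of Statistics*, 44.

Diaconis, P. and D. Freedman (1984): "Asymptotics of graphical projection pursuit," *Annals of Statistics*, 12.

Giacomini, R. and T. Kitagawa (2021): "Robust Bayesian inference for set-identified models," *Econometrica*, 89.

Godsil, C. and I. Gutman (1981): "On the matching polynomial of a graph," in *Algebraic Methods in Graph Theory*, North-Holland.

Gurvits, L. (2008): "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials," *Electronic Journal of Combinatorics*, 15.

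Hamilton, J., D. Waggoner and T. Zha (2007): "Normalization in econometrics," *Econometric Reviews*, 26.

Hua, L. K. (1963): *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*, American Mathematical Society.

Kocięcki, A. (2013): "Further results on identification of structural VAR models," MPRA Paper 46536.

Landau, H. (1953): "On dominance relations and the structure of animal societies III," *Bulletin of Mathematical Biophysics*, 15.

Maillard, A., B. Loureiro, F. Krzakala and L. Zdeborová (2020): "Phase retrieval in high dimensions: statistical and computational phase transitions," arXiv:2006.05228.

Marchenko, V. and L. Pastur (1967): "Distribution of eigenvalues for some sets of random matrices," *Mathematics of the USSR-Sbornik*, 1.

Neretin, Y. (2002): "Hua-type integrals over unitary groups and over projective limits of unitary groups," *Duke Mathematical Journal*, 114.

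Niles-Weed, J. and I. Zadik (2020): "The all-or-nothing phenomenon in sparse tensor PCA," *Proceedings of NeurIPS*.

Rado, R. (1952): "An inequality," *Journal of the London Mathematical Society*, 27.

Rothenberg, T. (1971): "Identification in parametric models," *Econometrica*, 39.

Rubio-Ramírez, J., D. Waggoner and T. Zha (2010): "Structural vector autoregressions: theory of identification and algorithms for inference," *Review of Economic Studies*, 77.

Shub, M. and S. Smale (1993): "Complexity of Bezout's theorem II: volumes and probabilities," in *Computational Algebraic Geometry*, Birkhäuser.

Subag, E. (2023): "Concentration for the zero set of large random polynomial systems," arXiv:2303.11924.

Uhlig, H. (2005): "What are the effects of monetary policy on output?" *Journal of Monetary Economics*, 52.

## A Appendix: Auxiliary results

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and estimates are for large $n$. The matrix $U$ is uniform on $\mathcal O(n)$ and independent of everything else. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We suppress $\omega$.

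For skew-symmetric $H$ put $|H|^2=\sum_{i<j}H_{ij}^2$. In this metric $\mathcal O(n)$ has volume $v_n=\prod_{m=1}^n2\pi^{m/2}/\Gamma(m/2)$. Let $K=v_n(2\pi)^{-d/2}$. Stirling's formula gives
$$2^{m/2}\Gamma(m/2)=(m!)^{1/2}(m+1)^{O(1)},\qquad \log K=-\tfrac12\sum_j\log(n-j)!+O(n\log n). \tag{3}$$

Let $g(X,R)$ have entries $r_a'x_{j(a)}/|x_{j(a)}|$, and let $J$ be the derivative of $H\mapsto g(Xe^H,R)$ at zero. At a solution of (1),
$$(JH)_a=\sum_{l\ne j(a)}\frac{r_a'x_l}{|x_{j(a)}|}\,H_{l,j(a)}. \tag{4}$$
The columns of $J$ are indexed by pairs of shocks, and row $a$ is supported on the pairs containing $j(a)$. In Design A these entries are independent standard normals.

When $f=d$, put $\Delta(X)=|\det J|$. Call a solution *regular* if $\|X\|$, $\|X^{-1}\|$, $\|R\|$ and $\|J^{-1}\|$ are all at most $M=e^{n^5}$.

### A.1 The posterior

Lemmas 1–3 apply to both designs, with $f=d$ and $\delta\ge0$.

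**Lemma 1.** *Almost surely $\Delta(X)>0$, and $X$ is regular with probability at least $1-e^{-n^2}$.*

*Proof.* By Landau (1953), an integer vector with sum $d$ and $\delta\ge0$ is the score vector of a tournament. Hence the restrictions can be matched one-to-one with the pairs of shocks, with each $a$ matched to a pair containing $j(a)$.

Condition on $X$ and put $\kappa=(\|X\|\|X^{-1}\|)^{-1}$. The rows of $J$ are independent and Gaussian. The covariance of row $a$ on its support is a Schur complement of $X'X/|x_{j(a)}|^2$, so it is at least $\kappa^2I$. We can therefore write $J=\kappa J_0+J_1$, where $J_0$ has independent standard normal entries on the support and is independent of $J_1$.

As a function of the $d$ matched entries of $J_0$, $\det J$ is affine in each entry and has leading coefficient $\pm\kappa^d$. For standard normal $\xi$, $E|b\xi+b'|^{-1/2}\le2|b|^{-1/2}$. Integrating one entry at a time gives
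$$E[\Delta^{-1/2}\mid X]\le(4/\kappa)^{d/2}.$$
In particular, $\Delta>0$ almost surely.

In Design B each row of $X^{-1}$ has length distributed as $1/|\xi|$, so
$$P(\|X^{-1}\|>t)\le n^{3/2}/t. \tag{5}$$
Thus, in both designs, outside an event of probability $e^{-n^2}$ we have $\|X\|,\|R\|\le n^2$, $\|X^{-1}\|\le e^{2n^2}$ and $\Delta\ge(\kappa/4)^de^{-4n^2}$. Then $\|J^{-1}\|\le\|J\|^{d-1}/\Delta\le e^{Cn^4}\le M$. ∎

Let $P_0$ be the null model in which $X$ keeps its distribution and $R$ is an independent standard normal matrix.

**Lemma 2.** *Almost surely $\mathcal X$ is finite and $\Delta>0$ on it. The likelihood ratio $L$ of $\mathcal D$ under $P$ against $P_0$, and the posterior, are*
$$L=K^{-1}\sum_{Y\in\mathcal X}\Delta(Y)^{-1},\qquad \pi(\{Y\})=\frac1{KL\,\Delta(Y)}.$$

*Proof.* Fix $X$. The set $\{(O,R):O\in\mathcal O(n),\ g(XO,R)=0\}$ is a vector bundle over $\mathcal O(n)$ of total dimension $dn$. Give it the product of volume on the base and Lebesgue measure on the fibres.

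Moving $O$ to $Oe^H$ forces the component of $r_a$ normal to the fibre to change by $-(JH)_a$, to first order. Hence the projection $(O,R)\mapsto R$ has Jacobian $\Delta(XO)$. On a fibre, the $P_0$-density of $R$ is $(2\pi)^{-d/2}$ times the standard normal density of that fibre. Since $XO$ has the same law as $X$, the area formula gives, for $\psi\ge0$,
$$E_0\sum_{Y\in\mathcal X}\psi(Y,R)=K\,E[\psi(X,R)\Delta(X)].$$

By Sard's theorem, $P_0$-almost surely $\Delta>0$ on $\mathcal X$, and then $\mathcal X$ is finite by compactness. Replace $\psi$ by $\psi1\{\Delta>0\}/\Delta$ and use Lemma 1 to get
$$E\psi(X,R)=E_0\Big[K^{-1}\sum_{Y\in\mathcal X}\psi(Y,R)/\Delta(Y)\Big].$$
Since $\mathcal D$ is the same at all points of $\mathcal X$, all the claims follow. ∎

As for any likelihood ratio, $P(L<\epsilon)\le\epsilon$.

For matrices $X,Y$, let $\rho_j$ be the cosine of the angle between their $j$-th columns. Define
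$$S=\sum_j\rho_j^2,\qquad w_j=\max(1-\rho_j^2,\tau)^{1/2},\qquad W=\prod_jw_j^{-f_j}.$$
We take $\tau=e^{-n^6}$ unless stated otherwise.

**Lemma 3.** *Let $\mathcal B,\mathcal B^+$ be Borel sets such that $(X,Y)\in\mathcal B$ and $|H|\le e^{-n}$ imply $(X,Ye^H)\in\mathcal B^+$. Put $\mathcal I=E[(W1_{\mathcal B^+})(X,XU)]$. Then*
$$E\big[L\,1\{(X,\tilde X)\in\mathcal B,\ \tilde X\text{ regular}\}\big]\le2\mathcal I. \tag{6}$$
*Consequently, for every $\epsilon>0$,*
$$P\big((X,\tilde X)\in\mathcal B\big)\le\epsilon+e^{-n^2}+2\mathcal I/\epsilon. \tag{7}$$

*Proof.* Let $Y$ be a regular solution and $G(H)=g(Ye^H,R)$. The second derivative of $G$ is bounded by $M^C$ on $|H|\le1$. Take $\varrho=M^{-C'}$ with $C'$ large. Then $\|J^{-1}DG(H)-I\|\le1/(4d)$ on $|H|\le2\varrho$.

It follows that $G$ is injective there, so the balls of radius $\varrho$ around distinct regular solutions are disjoint. On such a ball the Jacobian of $g$, relative to volume on $\mathcal O(n)$, is at most $2\Delta(Y)$. The image of the ball contains the ball of radius $\varrho/(2M)$ around zero. It therefore contains the cube $[-\eta,\eta]^d$, where $\eta=(\pi\tau/2)^{1/2}$.

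The part of the ball that maps into the cube thus has volume at least $(2\eta)^d/(2\Delta(Y))$. Summing over regular $Y$ with $(X,Y)\in\mathcal B$,
$$\sum_Y\Delta(Y)^{-1}\le\frac{2v_n}{(2\eta)^d}\,P\big(g(XU,R)\in[-\eta,\eta]^d,\ (X,XU)\in\mathcal B^+\mid X,R\big).$$

Given $(X,U)$, the entries $g_a(XU,R)$ are independent $N(0,1-\rho_{j(a)}^2)$. Each lies in $[-\eta,\eta]$ with probability at most $2\eta(2\pi)^{-1/2}/w_{j(a)}$. Take expectations and divide by $K$. By Lemma 2 this gives (6). For (7), discard the events that $L<\epsilon$ or that $\tilde X$ is not regular, noting that $(\tilde X,R)$ has the law of $(X,R)$. ∎

### A.2 Two inequalities on the orthogonal group

In Design A the pair $(X,XU)$ has $\rho_j=U_{jj}$.

**Lemma 4.** *Let $\mathbf f$ be a real vector with sum $d$ and $\delta=\delta(\mathbf f)\ge0$. Let $e^{-n^6}\le\tau\le1/2$ and $\rho_j=U_{jj}$. Then*
$$E\big[W\,e^{\delta nS/8}\big]\le n^{Cn}.$$

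*Proof.* We find one integrable function for each ordering of the shocks and then take a geometric mean over orderings.

*One ordering.* Fix an ordering $\sigma$, and let $m_j$ be the number of indices that come after $j$. Put
$$b_j=\sum_{i\text{ after }j}U_{ji}^2,\qquad z_j=\frac{b_j}{\rho_j^2+b_j},\qquad Z_\sigma=\prod_j(z_j+\tau/n^2)^{-m_j/2}.$$
Given the earlier columns, column $j$ of $U$ is uniform on the unit sphere of their orthogonal complement, a subspace of dimension $m_j+1$. The projection of $e_j$ on that subspace has squared length $\rho_j^2+b_j$. Hence $z_j$ is the squared sine of the angle between column $j$ and this projection.

The $z_j$ with $m_j\ge1$ are therefore independent $\mathrm{Beta}(m_j/2,1/2)$ variables. Their densities are at most $C\sqrt n\,z^{m_j/2-1}(1-z)^{-1/2}$. Each factor of $Z_\sigma$ thus has mean at most $C\sqrt n\log(n^2/\tau)$, and
$$EZ_\sigma\le n^{Cn}. \tag{8}$$
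Since $z_j\le1-\rho_j^2$, we also have
$$\log Z_\sigma\ge-\sum_jm_j\log w_j-n. \tag{9}$$

*A uniform ordering.* Fix $U$ and draw $\sigma$ uniformly. Given $m_j\ge1$, put $u=m_j/(n-1)$. The conditional mean of $b_j$ is $u(1-\rho_j^2)$. Since $z_j$ is concave in $b_j$,
$$E_\sigma[z_j\mid m_j]\le\frac{1-\rho_j^2}{1-\rho_j^2+\rho_j^2/u}\le(1-\rho_j^2)\,u^{\rho_j^2},$$
where the last step is the weighted inequality of arithmetic and geometric means. As $u\ge1/n$, Jensen's inequality gives
$$E_\sigma[\log(z_j+\tau/n^2)\mid m_j]\le2\log w_j+\rho_j^2\log u+1/n.$$
The variable $m_j$ is uniform on $\{0,\dots,n-1\}$, so $E[-u\log u]=1/4+O(1/n)$. Multiplying by $-m_j/2$, averaging and summing over $j$,
$$E_\sigma\log Z_\sigma\ge-\frac{n-1}2\sum_j\log w_j+\frac{nS}8-Cn. \tag{10}$$

*Mixing.* If $\delta<1$, write $f_j=\delta(n-1)/2+(1-\delta)f_j^*$. Definition 1 gives $\delta(\mathbf f^*)\ge0$. By Rado (1952), this means that $\mathbf f^*$ is a convex combination of permutations of $(0,\dots,n-1)$. So some random ordering has $Em_j=f_j^*$ for all $j$.

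Use that ordering with probability $1-\delta$ and a uniform one with probability $\delta$. If $\delta=1$, use only the uniform one. By (9) and (10),
$$We^{\delta nS/8}\le e^{Cn}\exp(E_\sigma\log Z_\sigma)\le e^{Cn}E_\sigma Z_\sigma .$$
Now apply (8). ∎

For Design B, let $\mathcal T_b$ be the set of matrices with
$$\|X^{-1}\|\le n^2,\qquad \max_j\big||x_j|^2/n-1\big|\le bn^{-1/3},\qquad |\det X|\ge(n/e)^{n/2}e^{-\sqrt n}.$$
Then $P(X\in\mathcal T_1)\to1$. The first two conditions follow from (5) and chi-square tail bounds. For the third, $(\det X)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_n$ variables, so its logarithm has mean $\log n!+O(\log n)$ and variance $O(\log n)$.

**Lemma 5.** *In Design B, for each $\epsilon>0$ there is $c_\epsilon>0$ such that, with $W$ and $S$ evaluated at $(X,XU)$,*
$$E\big[W\,1\{X,XU\in\mathcal T_2,\ S\ge\epsilon n\}\big]\le e^{-c_\epsilon n^2}.$$

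*Proof.* Put $Y=XU$. We remove the correlation between $x_j$ and $y_j$ by a hyperbolic rotation, and then estimate a volume.

*Step 1: rotations.* Suppose $X,Y\in\mathcal T_2$ and fix $j$. Let $G$ be the Gram matrix of $(x_j,y_j)/\sqrt n$ plus $(\tau/n)I_2$. Define $\theta$ by $\tanh2\theta=2G_{12}/\operatorname{tr}G$. Then
$$\begin{pmatrix}\cosh\theta&-\sinh\theta\\-\sinh\theta&\cosh\theta\end{pmatrix}G\begin{pmatrix}\cosh\theta&-\sinh\theta\\-\sinh\theta&\cosh\theta\end{pmatrix}=\begin{pmatrix}\alpha^2&0\\0&\beta^2\end{pmatrix}$$
for positive $\alpha,\beta$. They satisfy
$$\alpha\beta=\sqrt{\det G},\qquad \alpha^2-\beta^2=G_{11}-G_{22},\qquad (\alpha^2+\beta^2)\cosh2\theta=\operatorname{tr}G.$$
The last identity gives $\alpha\beta\cosh^2\theta\le(\alpha\beta+\operatorname{tr}G/2)/2$. Also $\operatorname{tr}G=2+o(1)$ and $w_j\le1-\rho_j^2/2+o(1)$. Therefore, uniformly,
$$|x_j\cosh\theta-y_j\sinh\theta|\le\alpha\sqrt n,\qquad |y_j\cosh\theta-x_j\sinh\theta|\le\beta\sqrt n, \tag{11}$$
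$$\alpha\beta\le(1+o(1))w_j,\qquad \alpha\beta\cosh^2\theta\le(1+o(1))e^{-\rho_j^2/4}. \tag{12}$$

*Step 2: rounding.* Write $y_j=\lambda x_j+z$ with $z\perp x_j$. Since $|X^{-1}y_j|=1$, we have $\big||\lambda|-1\big|\le n^2|z|$. Hence
$$|\alpha^2-\beta^2|\le n^C(1-\rho_j^2)^{1/2}\le2n^C\alpha\beta,$$
so $\alpha/\beta$ and $\beta/\alpha$ are bounded by a power of $n$. Since $\det G\ge(\tau/n)^2$, the numbers $|\theta|$, $|\log\alpha|$ and $|\log\beta|$ are at most $Cn^6$.

Changing $\theta$ by $t$ replaces $\alpha^2$ in (11) by $\alpha^2\cosh^2t+\beta^2\sinh^2t$, and similarly for $\beta^2$. We may therefore round $\theta$ to a grid of mesh $n^{-C'}$, and enlarge $\alpha,\beta$ by factors $1+o(1)$ so that their logarithms are multiples of $1/n$. Thus (11) and (12) hold for some triple $(\theta_j,\alpha_j,\beta_j)$ in a deterministic set of size $n^C$.

*Step 3: volume.* Fix a triple for each $j$. Let $\mathcal E$ be the event that $X,Y\in\mathcal T_2$ and (11) holds for all $j$. Put
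$$\mathsf C=\operatorname{diag}(\cosh\theta_j),\qquad \mathsf S=\operatorname{diag}(\sinh\theta_j),\qquad D_U=\mathsf C-U\mathsf S.$$
Then $\det D_U>0$, because $\|\mathsf S\mathsf C^{-1}\|<1$. On $\mathcal E$, column $j$ of $Z=XD_U$ has length at most $\alpha_j\sqrt n$.

Let $m$ be even with $2\le m<n$. On $\mathcal T_2$, the density of $X$ is at most
$$e^{o(n^2)}(2\pi e)^{-n^2/2}(e/n)^{nm/2}|\det X|^m .$$
Changing variables from $X$ to $Z$ gives
$$P(\mathcal E\mid U)\le e^{o(n^2)}\frac{(2\pi e)^{-n^2/2}(e/n)^{nm/2}}{(\det D_U)^{n+m}}\int_{|z_j|\le\alpha_j\sqrt n}|\det Z|^m\,dZ .$$

The ball of radius $\sqrt n$ has volume at most $(2\pi e)^{n/2}$. If the columns of $Z$ are independent and uniform in that ball, then $E|\det Z|^m$ is at most its value for standard normal columns, because $E\chi_n^m\ge n^{m/2}$. That value is at most
$$\prod_{i=1}^n(i+m)^{m/2}=\Big(n!\binom{n+m}m\Big)^{m/2}.$$
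Consequently,
$$P(\mathcal E)\le e^{o(n^2)+Cm^2\log(en/m)}\,E(\det D_U)^{-(n+m)}\prod_j\alpha_j^{n+m}. \tag{13}$$

*Step 4: the average over $U$.* We use the Möbius map $\Psi(U)=D_U^{-1}(U\mathsf C-\mathsf S)$, as in Hua (1963). Direct multiplication shows that $\Psi$ is a diffeomorphism of $\mathcal O(n)$, with inverse obtained by changing the sign of $\mathsf S$. It also shows that
$$\mathsf C+\Psi\mathsf S=D_U^{-1},\qquad (d\Psi)\Psi'=D_U^{-1}(dU\,U')(D_U^{-1})'.$$
By the second identity, the Jacobian of $\Psi$ is $(\det D_U)^{-(n-1)}$. With $p=m+1$, the first identity then gives
$$E(\det D_U)^{-(n+m)}=E\det(\mathsf C+U\mathsf S)^p\le E\det(I+U)^p\prod_j\cosh^p\theta_j .$$
For the inequality, $E|\det(I+U\operatorname{diag}(t))|^p$ is convex in each $t_j\in[-1,1]$ and takes the same value at all vertices of the cube.

To bound the remaining moment we use a factorization from Neretin (2002). Write $U=\begin{pmatrix}\xi&b'\\ v&U_1\end{pmatrix}$. The matrix $U_2=U_1-vb'/(1+\xi)$ is orthogonal. By left invariance it is uniform on $\mathcal O(n-1)$ and independent of $\xi$. Moreover $\det(I+U)=(1+\xi)\det(I+U_2)$.

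Iterating, $\det(I+U)$ is a product of independent factors $1+\xi_i$, $i\le n$, where $\xi_i$ is a coordinate of a uniform unit vector in $\mathbb R^i$. Since $E(1+\xi_i)^p\le\min(2^p,e^{p^2/(2i)})$, we get
$$E\det(I+U)^p\le e^{Cm^2\log(en/m)}.$$

*Step 5: summation.* The pair $(X,Y)$ is exchangeable, so (13) also holds with $\beta_j$ in place of $\alpha_j$. The geometric mean of the two bounds gives
$$P(\mathcal E)\le e^{o(n^2)+Cm^2\log(en/m)}\prod_j(\alpha_j\beta_j)^{(n-1)/2}\,(\alpha_j\beta_j\cosh^2\theta_j)^{(m+1)/2}.$$
By (12), the triples assigned to a pair with $S\ge\epsilon n$ satisfy
$$W\le e^{o(n^2)}\prod_j(\alpha_j\beta_j)^{-(n-1)/2},\qquad \prod_j\alpha_j\beta_j\cosh^2\theta_j\le e^{o(n)-\epsilon n/4}.$$
There are at most $n^{Cn}$ choices of triples. The expectation in the lemma is therefore at most
$$\exp\{o(n^2)+Cm^2\log(en/m)-\epsilon mn/8\}.$$
Take $m\sim\mu n$, with $\mu>0$ so small that $C\mu\log(e/\mu)<\epsilon/16$. ∎

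### A.3 The Jacobian in Design A

**Lemma 6.** *In Design A with $f=d$ and $\delta\ge0$, put $\Delta_*^2=e^{\mathcal H(\mathbf f)}\prod_jf_j!$. Then*
$$E\Delta^2\le\Delta_*^2,\qquad E[\Delta^{-1}1\{X\text{ regular}\}]\le n^{Cn}/\Delta_* .$$

*Proof.* Expanding the determinant, as in Godsil and Gutman (1981), shows that $E\Delta^2$ counts the matchings used in Lemma 1. Their number is $\prod_jf_j!$ times the coefficient of $\prod_jy_j^{f_j}$ in $\prod_{i<j}(y_i+y_j)$. That coefficient is at most $e^{\mathcal H(\mathbf f)}$.

For fixed $H$, $|JH|^2$ has the law of $\sum_jy_j|He_j|^2$ with independent $y_j\sim\chi^2_{f_j}$. Integrate $(2\pi)^{-d/2}e^{-\tau|H|^2-|JH|^2/2}$ over $H$ and take expectations, in both orders. This gives
$$E\det(2\tau I+J'J)^{-1/2}=E\prod_{i<j}(2\tau+y_i+y_j)^{-1/2}\le e^{-\mathcal H(\mathbf f)/2}\prod_jE(y_j+\tau)^{-f_j/2}.$$
For $f_j\ge1$, the last expectation is at most $C\log(1/\tau)/(2^{f_j/2}\Gamma(f_j/2))$. By (3) this is at most $n^C(f_j!)^{-1/2}$. Finally, $\det(2\tau I+J'J)\le2\Delta^2$ at a regular solution. ∎

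## B Appendix: Proofs

### Proof of Proposition 1

For $\delta\ge0$, apply Lemma 2. If $\delta<0$, some set of $m$ shocks carries fewer than $\binom m2$ restrictions. By (4), only those restrictions involve the skew-symmetric matrices supported on that set. Hence $J$ has a non-trivial kernel. ∎

### Proof of Proposition 2

(i) Write $\pi(h)$ for the posterior mean of $h$, and "reg" for the set of regular solutions. Lemma 4 and (6) give $E[L\,\pi(\mathrm{reg})]\le n^{Cn}$. By Lemmas 1 and 6 and Markov's inequality, with probability at least $1-C/n$,
$$\pi(\mathrm{reg})\ge\tfrac12,\qquad \tfrac1n\le L\le n^{Cn},\qquad \pi(\Delta^2)\le n\Delta_*^2,\qquad \pi(\Delta^{-1}1_{\mathrm{reg}})\le n^{Cn}/\Delta_* .$$
The Cauchy–Schwarz inequality gives $\pi(\mathrm{reg})^2\le\pi(\Delta)\,\pi(\Delta^{-1}1_{\mathrm{reg}})$. On the same event, therefore,
$$n^{-Cn}\Delta_*\le\pi(\Delta)\le\pi(\Delta^2)^{1/2}\le\sqrt n\,\Delta_* . \tag{14}$$
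Lemma 2 gives $2^nN=KL\,\pi(\Delta)$. The stated bound now follows from (3).

The function $\mathcal H$ is concave, being an infimum of affine functions. It is non-negative at permutations of $(0,\dots,n-1)$ and equals $d\log2$ at the balanced profile. Taking all $y_j=1$ shows that it never exceeds $d\log 2$. The decomposition of $\mathbf f$ in Lemma 4 thus gives $\delta d\log2\le\mathcal H(\mathbf f)\le d\log2$.

For nearly balanced profiles, Stirling's formula yields
$$\log\Delta_*^2=d\log(n/e)+o(n^2),\qquad \log K+\tfrac d2\log(n/e)=\tfrac{n^2}8+o(n^2). \tag{15}$$
Hence $n^{-2}\log N\to1/8$ in probability.

(ii) Let $\mathcal G$ be the set of regular solutions in $\mathcal T_1$. Apply (6) with $\mathcal B=\{(X,X):X\in\mathcal T_1\}$, and Lemma 5 with $\epsilon=1/2$. This gives
$$E\Big[L\sum_{Y\in\mathcal G}\pi(\{Y\})^2\Big]\le2e^{-cn^2}.$$
With probability tending to one, $L\ge1/n$ and $\pi(\mathcal G)\ge1/2$. The sum is then at least $1/(4\cdot2^nN)$. Markov's inequality completes the proof. ∎

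### Proof of Proposition 3

Let $\Pi_j=E[q_jq_j'\mid\mathcal D]$. Since $V_{jj}=q_j'\tilde q_j$,
$$\bar v_n=\frac1n\sum_jE\|\Pi_j\|_F^2,\qquad \mathcal R_n=\frac1n\sum_jE\|\Pi_j\|.$$
Each $\Pi_j$ is positive semidefinite with trace one, so $\|\Pi_j\|_F^2\le\|\Pi_j\|\le\|\Pi_j\|_F$. This proves the first claim, for any information set in place of $\mathcal D$.

(i) Here $\rho_j=V_{jj}$ for the pair $(X,\tilde X)$. Use (7) with $\mathcal B=\{S\ge t\}$, $\mathcal B^+=\{S\ge t-1\}$ and $\epsilon=e^{-\delta nt/16}$. By Lemma 4,
$$P(S\ge t)\le e^{-n^2}+n^{Cn}e^{-\delta nt/16}. \tag{16}$$
Take $t=C'\log n/\delta$ with $C'$ large. Since $S\le n$, we obtain $n\bar v_n=ES\le t+1$.

(ii) Lemma 5 and (7), together with $P(X,\tilde X\in\mathcal T_1)\to1$, show that $S/n\to0$ in probability. All moments of $|x_j|^2/n$ are bounded in $n$, so also
$$\frac1n\sum_jE(x_j'\tilde x_j/n)^2\to0. \tag{17}$$

Put $\Omega=XX'/n$. Up to a rotation determined by $\mathcal D$, $q_j=(n\Omega)^{-1/2}x_j$. In these coordinates the $j$-th expectation in (17) is $E\|\Omega^{1/2}\Pi_j\Omega^{1/2}\|_F^2$. Let $P_\kappa$ project on the eigenvectors of $\Omega$ with eigenvalue at most $\kappa$. Then
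$$\|\Pi_j\|_F\le\kappa^{-1}\|\Omega^{1/2}\Pi_j\Omega^{1/2}\|_F+2E\big[\,|P_\kappa q_j|\ \big|\ \mathcal D\big].$$
Since $\sum_j|P_\kappa q_j|^2=\operatorname{rank}P_\kappa$ and $\|\Pi_j\|_F\le1$,
$$\limsup_n\bar v_n\le2\limsup_n\big(E\operatorname{rank}P_\kappa/n\big)^{1/2}.$$
The spectral distribution of $\Omega$ converges to a law with no atom at zero (Marchenko and Pastur, 1967). Letting $\kappa\to0$ gives the result. ∎

### Proof of Proposition 4

Two conditionally independent draws from $\pi$ have the law of $(X,\tilde X)$. By the preceding proof, they satisfy $S/n\to0$ in probability.

The same holds for equal weights in Design A. By Lemma 2, the equal-weight measure $\upsilon$ has density $\Delta/\pi(\Delta)$ with respect to $\pi$. On the event (14), the Cauchy–Schwarz inequality gives
$$\upsilon^{\otimes2}(S\ge t)\le\frac{\pi(\Delta^2)}{\pi(\Delta)^2}\,\pi^{\otimes2}(S\ge t)^{1/2}\le n^{Cn}\pi^{\otimes2}(S\ge t)^{1/2}.$$
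By (16), this tends to zero in probability for $t=C'\log n/\delta=o(n)$ with $C'$ large.

Now let $Y,\tilde Y$ be conditionally independent draws from $\nu$, which is either $\pi$ or $\upsilon$. In Design B, divide all the matrices $X,Y,\tilde Y$ by $\sqrt n$, which leaves $\zeta_j$ unchanged. For uniform $j$, the Gram matrix of $(y_j,\tilde y_j)$ tends to $I_2$ in probability. For a balanced profile this holds for each $j$, by symmetry.

Suppose first that $F$ has orthonormal columns. The pair $(Y,\tilde Y)$ is independent of $F$, and its law is invariant under a common left multiplication by $\mathcal O(n)$. Hence the law of $\sqrt n(F'y_j,F'\tilde y_j)$ is unchanged if $F$ is replaced by an independent uniform orthonormal frame. It therefore converges to $N(0,I_{2k})$.

Let $h$ be bounded and continuous, and let $\bar h$ be its mean under $N(0,I_k)$. The random variable $\int h(\sqrt nF'y_j)\,d\nu$ has mean tending to $\bar h$ and second moment tending to $\bar h^2$. It thus converges to $\bar h$ in probability. Moreover, $F'XX'F$ equals $I_k$ in Design A and tends to $I_k$ in probability in Design B. This proves (i) and (ii) for orthonormal $F$.

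Orthonormalizing a general $F$ changes $\zeta_j$ by an orthogonal matrix determined by $\mathcal D$. This does not change the bounded-Lipschitz distance from $N(0,I_k)$, so (i) and (ii) hold in general.

Finally, a non-empty open set has positive normal probability, and $\pi$ is supported on $\mathcal X$. Hence (i) implies (iii). ∎

### Proof of Proposition 5

*Step 1: global identification.* Fix $j$. Delete $s$ restrictions, including one on shock $j$ and at most $\lceil s/n\rceil$ on any shock. The remaining profile is nearly balanced, so its identified set is almost surely finite.

Given $Q$ and the remaining restrictions, a deleted vector $r_a$ with $j(a)=j$ is standard normal on $q_j^\perp$. Almost surely it is not orthogonal to the $j$-th column of any remaining solution, unless that column is $\pm q_j$. This holds for every $j$, so $N=1$.

*Step 2: a Gaussian experiment.* Since $\mathcal R_{n,T}$ is non-decreasing in $T$, we may assume that $4s\log T/n^2\to\lambda\in(0,\infty)$ with $\lambda\ne1$. Then $T$ grows faster than any power of $n$.

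The sample is a regression of $m_t$ on the standard normal vector $\Sigma_{tr}^{-1}u_t$, with coefficient matrix $R$. Given the regressors, the least-squares estimator is sufficient. With probability tending to one, the error covariance of each of its rows lies between $I/(2T)$ and $2I/T$. Adding independent noise cannot increase the optimal correlation, and a factor of two in $T$ does not change $\lambda$. It therefore suffices to treat the observation of $R$ with independent $N(0,1/T)$ errors in each entry.

Put $b=T/(T+1)$. After rescaling, the observed rows $z_a$ are independent $N(0,I-b\,q_{j(a)}q_{j(a)}')$ given $Q$. Their likelihood ratio against standard normal rows is $L=E_U\ell(U)$, where
$$\ell(U)=(T+1)^{f/2}\exp\Big\{-\frac T2\sum_a(z_a'Ue_{j(a)})^2\Big\}.$$

*Step 3: the overlap.* Let $\tilde Q$ be a posterior draw, $V=Q'\tilde Q$ and $S=\sum_jV_{jj}^2$. A one-dimensional Gaussian integral for each row gives, for $h\ge0$,
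$$E[L\,h(V)]=E[\ell(QU)h(U)]=E\Big[h(U)\prod_j(1-b^2U_{jj}^2)^{-f_j/2}\Big].$$
With $\tau=1/(T+1)$ and $|\rho|\le1$,
$$1-b^2\rho^2\ge1-\rho^2+\tau\rho^2\ge\max\big(1-\rho^2,\ \tau,\ \tau^{\rho^2}\big).$$

Write $f_j=f_j^0+s/n$. The real profile $\mathbf f^0$ has sum $d$, and $\delta(\mathbf f^0)\to1$. Use the lower bound $\max(1-\rho^2,\tau)$ for the exponent $f_j^0$, and the lower bound $\tau^{\rho^2}$ for the exponent $s/n$. Lemma 4 then gives
$$E[Le^{-\gamma nS}]\le n^{Cn},\qquad \gamma=\frac{s\log(T+1)}{2n^2}-\frac{\delta(\mathbf f^0)}8\to\frac{\lambda-1}8 .$$
Hence, with probability tending to one,
$$\gamma nS\ge\log L-Cn\log n. \tag{18}$$

If $\lambda<1$, then (18) and $P(L<1/n)\le1/n$ give $S=O_P(\log n)$. The first inequality of Proposition 3, applied to this experiment, yields $\mathcal R_{n,T}\to0$.

If $\lambda>1$, it suffices to prove
$$\log L\ge\tfrac s2\log T-\tfrac{n^2}8-o_P(n^2). \tag{19}$$
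Indeed, (18) and (19) force $S/n\to1$ in probability, and hence $\mathcal R_{n,T}\to1$.

*Step 4: the likelihood near the truth.* Rotate so that $Q=I$. Then $z_{a,j(a)}=\xi_a/\sqrt{T+1}$, where $\xi$ is a standard normal vector independent of the other entries. Those entries are independent standard normals and define an $f\times d$ matrix $J$ as in (4).

Take $U=e^{H/\sqrt T}$ with $|H|\le n^2$. With probability tending to one, uniformly in $a$ and $H$,
$$\sqrt T\,z_a'Ue_{j(a)}=\sqrt b\,\xi_a+(JH)_a+O(n^C/\sqrt T).$$
On this set the uniform measure is $(1+o(1))v_n^{-1}T^{-d/2}dH$. Inserting the factor $e^{-|H|^2/2}\le1$,
$$L\ge\frac{T^{s/2}}{2v_n}\int_{|H|\le n^2}\exp\Big\{-\tfrac12|\sqrt b\,\xi+JH|^2-\tfrac12|H|^2\Big\}\,dH .$$

The integrand is proportional to a normal density. Its covariance is at most $I$, and its mean has length at most $|\xi|=O_P(n)$. With probability tending to one, the ball carries at least half its mass. Thus
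$$L\ge\frac{T^{s/2}}{4K}\det(I+J'J)^{-1/2}\exp\big\{-\tfrac12\xi'(I+JJ')^{-1}\xi\big\}. \tag{20}$$

*Step 5: the determinant.* We claim that
$$\log\det(tI+J'J)=d\log(n/e)+o_P(n^2),\qquad t=1,2. \tag{21}$$
For the lower bound, delete $s$ rows as in Step 1 and apply Lemmas 1 and 6 with (15).

For the upper bound, let $a_{\mathbf m}$ be the coefficient of $\prod_jy_j^{m_j}$ in $\prod_{i<j}(2+y_i+y_j)$. The Cauchy–Binet formula gives
$$E\det(2I+J'J)=\sum_{\mathbf m\le\mathbf f}a_{\mathbf m}\prod_j\frac{f_j!}{(f_j-m_j)!}\le e^{ny}y^{-f}(2+2y)^d\prod_jf_j!$$
for any $y>0$, because $1/i!\le e^yy^{-i}$. Take $y=\sqrt n$. Since $s\log n=o(n^2)$, the logarithm of the right side is at most $d\log(n/e)+o(n^2)$. Markov's inequality proves (21).

Subtract the two cases of (21) and use $\log\frac{2+x}{1+x}\ge\frac1{2(1+x)}$ for $x\ge0$. This gives $\operatorname{tr}(I+J'J)^{-1}=o_P(n^2)$. The quadratic form in (20) has conditional mean $s+\operatorname{tr}(I+J'J)^{-1}$ given $J$, so it is $o_P(n^2)$. Substituting (15) and (21) into (20) proves (19). ∎
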